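# Global Approximate Simulation with Sharp Precision Bounds for Energy-Shaping Whole-Body Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurtz, Wensing, and Lin showed that an energy-shaping interface makes a floating-base robot approximately simulate a single-integrator model of its center of mass (CoM). Their precision is a supremum over a compact set to which the states are assumed to be confined, and they left state-independent input-to-output stability open. We prove this property globally, for the output formed by the robot's velocity and the CoM error, for robots with revolute joints and all positive gains. The precision is explicit and linear in the input bounds. It allows inelastic impacts of any size at any finite average rate, and it is asymptotically optimal over this class of impacts as the rate grows. Without impacts, we determine the least precision up to a quadratic remainder. For impact-free motion under arbitrary null-space torques, we characterize the damping matrices that admit a finite precision and compute the least precision exactly. As in the original theorem, the requested generalized force is assumed to be delivered. Our lower bounds refer to this model, which has no torque limits or contact constraints.

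## I. Introduction

Motions for legged robots are usually planned on a template, such as the linear inverted pendulum (LIP) [1], and tracked by a whole-body controller. A planner can allow for the difference between the two models only if it has a bound on that difference before the robot moves. Approximate simulation [2] is a framework for obtaining such bounds.

It was applied to a balancing robot in [3] through feedback linearization. A robust version for linear systems followed in [4], where impulses add an error proportional to a bound on their size. The closest work to ours is that of Kurtz, Wensing, and Lin [5]. They proposed a passive interface, with no Jacobian inverse, between the rigid-body dynamics and a single-integrator CoM model, and proved approximate simulation with a Lyapunov-like function.

More recent work uses simulation functions to transfer safety from a reduced model [6], and constructs nonlinear interfaces from a stabilizing feedback and an invariance equation [7]. For underactuated walking, local input-to-state stability of a periodic gait has been deduced from a template through hybrid zero dynamics [8]. These results do not give a precision for the interface of [5].

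Theorem 1 of [5] has three limitations. First, it assumes that the states stay in a compact set. Its precision is a supremum over that set and is not shown to vanish with the inputs. Remark 2 of [5] accordingly leaves open whether the interface gives state-independent input-to-output stability (SIIOS). Second, the proof does not treat velocity jumps. Third, it does not treat the null-space torques that the implemented controller adds to the interface.

In this letter we keep the interface and the form of the Lyapunov-like function, and address all three points for floating-base robots with revolute joints.

- Theorem 1 proves global exponential SIIOS for the velocity and the CoM error, with a closed-form precision. It allows inelastic impacts at any finite average rate and needs no bound on their size.
- Theorem 2 gives the least impact-free precision to first order in the inputs. It also shows that the bound of Theorem 1 has the optimal leading constant at high impact rates.
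- Theorem 3 gives the exact least precision for impact-free motion under arbitrary null-space torques, and says exactly when it is finite.

Like Theorem 1 of [5], these results treat the generalized force as the control input. We do not prove that the contacts can always supply it.

The tools are classical. We use the decoupling of linear momentum [9], [10], cross terms and composite velocities [11], [12], Carnot's impact theorem [13], average dwell time [14], frozen-time analysis [15], and the $L^1$ formula for peak gain [16]. The main observation is that the cross term of [5] involves only linear momentum. Its derivative therefore has no Coriolis terms, and an inelastic impact can increase the function only to second order in the weight of that term.

Section II gives the definitions. Section III contains the results and proofs, Section IV evaluates the bounds in examples, and Section V concludes.

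## II. Background

Consider two systems whose outputs have the same dimension:

$$
\Sigma_1:\ \dot x_1=f_1(x_1,u_1,d),\ \ y_1=h_1(x_1),\qquad
\Sigma_2:\ \dot x_2=f_2(x_2,u_2),\ \ y_2=h_2(x_2).
$$

Here $d$ is a disturbance. All input signals are measurable and locally bounded. An *interface* is a feedback $u_1=u_{\mathcal V}(x_1,x_2,u_2)$. We write $\|x\|_P^2=x^TPx$.

**Definition 1** (cf. [2], [5]). A set $\mathcal R$ of pairs $(x_1,x_2)$ is a *robust approximate simulation relation of precision $\epsilon$* under an interface if $\|y_1-y_2\|\le\epsilon$ on $\mathcal R$, and $\mathcal R$ is forward invariant for all admissible $u_2$ and $d$.

**Definition 2** (cf. [2], [4]). A smooth function $\mathcal V$ is a *robust simulation function* if $\|y_1-y_2\|^2\le\mu\mathcal V$ for some $\mu>0$, and there is a class-$\mathcal K$ function $\gamma$ such that $\dot{\mathcal V}<0$ whenever $\mathcal V>\gamma(\|u_2\|+\|d\|)$.

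The functions in [2], [4] correspond to $\sqrt{\mu\mathcal V}$.

A system with output $z$ is SIIOS [17] if $\|z(t)\|$ is bounded by a class-$\mathcal{KL}$ function of $(\|z(0)\|,t)$ plus a class-$\mathcal K$ function of the input bounds. For a robot, $z$ must include velocity. With $y_1-y_2$ alone, SIIOS fails trivially, since zero initial error and nonzero CoM velocity produce a nonzero error. We therefore take $z$ to be the generalized velocity together with $y_1-y_2$, the pair on which the function of [5] is built.

## III. Main Results

### A. Model Hierarchy

The top level is a template $\Sigma_3$ with CoM output $y_3$, to which we return in Corollary 2. The middle level is the CoM model

$$
\Sigma_2:\qquad \dot x_2=u_2,\qquad y_2=x_2\in\mathbb R^3 .
$$

The bottom level $\Sigma_1$ is a floating-base robot of mass $m$ with $n$ revolute joints. Its configuration consists of the base position $p\in\mathbb R^3$ and the *shape* $\theta\in\Theta=SO(3)\times\mathbb T^n$, which collects the base orientation and the joint angles. Its velocity is $v=(\dot p,\omega)$, where $\omega\in\mathbb R^{n+3}$ stacks the base angular velocity and the joint rates. The dynamics are

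$$
M(\theta)\dot v+C(\theta,v)v+\tau_g=u_1+d. \tag{1}
$$

Here $M\succ0$, $C$ is linear in $v$, and $v^T(\dot M-2C)v=0$. The input $u_1$ is the total generalized force of the actuators and contacts.

The output is the CoM position $y_1=p+r(\theta)$. Writing $\dot r=A(\theta)\omega$, we set

$$
J=\begin{bmatrix}I&A\end{bmatrix},\qquad E=\begin{bmatrix}I\\0\end{bmatrix},\qquad w=Jv=\dot y_1,\qquad e=y_1-y_2,\qquad z=(v,e).
$$

We abbreviate $u=u_2$. Given $\kappa>0$ and a symmetric damping matrix $K\succ0$, the interface and the function of [5] are

$$
u_{\mathcal V}=\tau_g-2\kappa J^Te-K(v-J^Tu), \tag{2}
$$

$$
\mathcal V=\frac1{2\kappa}\|v\|_M^2+\|e\|^2+\alpha m\,e^Tw. \tag{3}
$$

Except in Section III-D, $u_1=u_{\mathcal V}$ and the admissible signals are those with

$$
\|u(t)\|\le\nu,\qquad \|d(t)\|_{K^{-1}}\le\delta .
$$

An *inelastic impact* leaves $p$, $\theta$ and $x_2$ unchanged and resets the velocity so that

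$$
(v^+)^TM(v^+-v^-)\le0. \tag{4}
$$

This includes the usual plastic impact, in which $M(v^+-v^-)=J_c^T\iota$ and $J_cv^+=0$ for a contact Jacobian $J_c$ and an impulse $\iota$. The impacts have *average rate* $\lambda\ge0$ if every interval $(t',t]$ contains at most $n_0+\lambda(t-t')$ of them, for a fixed $n_0\geq0$. Impact-free motion is the case $n_0=\lambda=0$.

### B. Energy Shaping for Global Approximate Simulation

Choose constants $T$ and $k$ such that, for all $\theta$,

$$
M\preceq TK,\qquad E^TKE\preceq kI,\qquad JKJ^T\preceq kI. \tag{5}
$$

They exist because $\Theta$ is compact, and they depend only on the robot and on $K$.

**Theorem 1.** *Let $\kappa>0$ and $K\succ0$ be arbitrary, and let the impacts satisfy (4) with average rate $\lambda$. Set*

$$
a=\min\Big\{\frac1{4T},\ \frac{2\kappa}{3k+m\lambda}\Big\},\qquad \alpha=\frac a\kappa,\qquad \mu=\Big(1-\frac{a^2m}{2\kappa}\Big)^{-1},
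$$

$$
\bar{\mathcal V}=\frac{4\nu^2}{a^2}+\frac{2}{a\kappa}\Big(\frac54\sqrt k\,\nu+\delta\Big)^2 .
$$

*Then $1<\mu\le12/11$ and $\|e\|^2\le\mu\mathcal V$. From every initial state, the closed-loop solutions exist for all $t\ge0$ and satisfy*

$$
\mathcal V(t)\le\mu^{n_0}\Big[\exp(-at/2)\,\mathcal V(0)+\big(1-\exp(-at/2)\big)\bar{\mathcal V}\Big]. \tag{6}
$$

*In particular, the closed loop is SIIOS with output $z$, and solutions starting in $\mathcal R=\{\mathcal V\le\bar{\mathcal V}\}$ obey*

$$
\|y_1(t)-y_2(t)\|\le\epsilon:=\sqrt{\mu^{n_0+1}\,\bar{\mathcal V}}\qquad\text{for all }t\ge0. \tag{7}
$$

*Without impacts, $\mathcal V$ is a robust simulation function and $\mathcal R$ is a robust approximate simulation relation of precision $\epsilon$.*

No bound on positions, velocities or impulses is assumed. The proof rests on the following standard facts about the CoM [9], [10].

**Lemma 1.** *We have $JE=I$, $ME=mJ^T$ and $mJ^TJ\preceq M$. Along every motion,*

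$$
E^T(M\dot v+Cv)=m\dot w. \tag{8}
$$

*Proof.* The first identity is immediate. The kinetic energy is $\frac12m\|Jv\|^2$ plus the kinetic energy relative to the CoM, which depends only on $(\theta,\omega)$. Hence $M=mJ^TJ+\operatorname{diag}(0,\bar M)$ with $\bar M\succeq0$, which gives the next two claims. The kinetic energy does not depend on $p$, and its gradient in $\dot p$ is $mw$. The inertial term in Lagrange's equation for $p$ is therefore $m\dot w$, which is (8). ∎

*Proof of Theorem 1.* Throughout the letter, let

$$
c=2\kappa,\qquad c'=c-a^2m,\qquad W=\kappa\mathcal V,\qquad s=v+aEe .
$$

Lemma 1 gives

$$
W=\tfrac12\|v\|_M^2+\tfrac c2\|e\|^2+am\,e^Tw=\tfrac12\|s\|_M^2+\tfrac{c'}2\|e\|^2. \tag{9}
$$

Since $mI=E^TME\preceq TkI$, we have $a^2m\le ak/4\le c/12$. Thus $\mu=c/c'\le12/11$, and

$$
c'\ge a(3k+m\lambda)-ak/4\ge a(2k+m\lambda). \tag{10}
$$

By (9), $c'\|e\|^2\le2W$, which is the inequality $\|e\|^2\le\mu\mathcal V$. Also, by (9) and compactness of $\Theta$, $\mathcal V$ lies between two positive multiples of $\|z\|^2$.

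We first consider the motion between impacts. Let

$$
\tau_c=u_{\mathcal V}+d-\tau_g=-cJ^Te-Kv+KJ^Tu+d .
$$

The kinetic energy has derivative $v^T\tau_c$. By (8), $m\dot w=E^T\tau_c$. Since $\dot e=w-u$,

$$
\dot W=s^T\tau_c+(ce+amw)^T(w-u).
$$

Using $Js=w+ae$, this becomes

$$
\dot W=-Q+s^T(KJ^Tu+d)-(ce+amw)^Tu, \tag{11}
$$

$$
Q=v^T(K-amJ^TJ)v+a\,e^TE^TKv+ac\|e\|^2. \tag{12}
$$

These identities are exact and contain neither $C$ nor $\dot J$. Substituting $v=s-aEe$, $w=Js-ae$ and $mJ^T=ME$ yields

$$
\dot W=-\|s\|_K^2+am\|Js\|^2-ac'\|e\|^2-c'e^Tu+s^T\eta,
$$

$$
\eta=a(K-2aM)Ee+(KJ^T-aME)u+d .
$$

The eigenvalues of $aK^{-1/2}MK^{-1/2}$ lie in $(0,1/4]$. So (5) gives

$$
\|\eta\|_{K^{-1}}\le a\sqrt k\,\|e\|+\chi,\qquad \chi=\tfrac54\sqrt k\,\|u\|+\|d\|_{K^{-1}} .
$$

Moreover, $am\|Js\|^2\le a\|s\|_M^2\le\frac14\|s\|_K^2$. Adding $2aW=a\|s\|_M^2+ac'\|e\|^2$ and applying Young's inequality, we obtain

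$$
\begin{aligned}
\dot W+2aW&\le-\tfrac12\|s\|_K^2+\|s\|_K\big(a\sqrt k\,\|e\|+\chi\big)+c'\|e\|\,\|u\|\\
&\le a^2k\|e\|^2+\chi^2+\tfrac a4c'\|e\|^2+\tfrac{c'}a\|u\|^2 .
\end{aligned}
$$

With $c'\|e\|^2\le2W$ and $c'\le c$, this gives

$$
\dot W\le-\Big(\frac{3a}2-\frac{2a^2k}{c'}\Big)W+\frac ca\|u\|^2+\chi^2 .
$$

Now $\ln\mu\le\mu-1=a^2m/c'$, so (10) implies $2a^2k/c'+\lambda\ln\mu\le a$. Dividing by $\kappa$, we arrive at

$$
\dot{\mathcal V}\le-\Big(\frac a2+\lambda\ln\mu\Big)\mathcal V+\frac a2\bar{\mathcal V}. \tag{13}
$$

Next consider an impact, and let $\Delta=v^+-v^-=s^+-s^-$. By (9) and (4),

$$
\begin{aligned}
W^+-W^-&=(s^+)^TM\Delta-\tfrac12\|\Delta\|_M^2\\
&\le a(Ee)^TM\Delta-\tfrac12\|\Delta\|_M^2\\
&\le\tfrac12a^2m\|e\|^2\ \le\ (\mu-1)W^- .
\end{aligned}
$$

Thus an impact multiplies $\mathcal V$ by at most $\mu$, whatever the impulse.

Over $(t',t]$, the impacts and the decay in (13) together contribute a factor of at most

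$$
\mu^{n_0+\lambda(t-t')}\exp\big(-(a/2+\lambda\ln\mu)(t-t')\big)=\mu^{n_0}\exp\big(-a(t-t')/2\big).
$$

Variation of constants gives (6). This bounds $z$, so solutions exist for all time. SIIOS, (7), and the invariance of $\mathcal R$ for $n_0=0$ all follow from (6). Finally, (13) also holds with $\nu,\delta$ replaced by the current values of $\|u\|,\|d\|_{K^{-1}}$, which verifies Definition 2. ∎

**Remark 1.** The proof uses only the energy balance, Lemma 1, and (5). With $E=mM^{-1}J^T$, Lemma 1 holds in any velocity coordinates and for any joint types. So (6) and (7) hold for any floating-base robot while its configuration stays in a set on which (5) holds. This includes the compact setting of [5].

We can also identify all the weights $\alpha$ that make (3) a simulation function.

**Proposition 1.** *Let $\alpha>0$, and suppose there are no impacts. Then (3) is a robust simulation function under (2) if and only if*

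$$
K-\alpha\kappa m\,J^TJ-\frac\alpha8\,KEE^TK\succ0\qquad\text{for all }\theta. \tag{14}
$$

*Proof.* Identities (9), (11) and (12) hold for any $a=\alpha\kappa$. Minimizing $Q$ over $e$ shows that (14) is equivalent to positive definiteness of $Q$ as a form in $z$.

A robust simulation function of the form (3) is positive for $z\ne0$. It must therefore decrease there when $u=d=0$, so (11) forces $Q>0$.

Conversely, assume (14). Let $\xi$ be a unit eigenvector of $E^TKE$ with eigenvalue $\ell$. Testing (14) on $E\xi$ gives

$$
\ell>a\big(m+\ell^2/(4c)\big)\ge a\ell\sqrt{m/c}.
$$

Hence $c'>0$. By compactness, both $W$ and $Q$ lie between positive multiples of $\|z\|^2$. The other terms of (11) are bounded by a multiple of $\|z\|(\|u\|+\|d\|)$, and Definition 2 follows. ∎

For $K=bI$, condition (14) requires $\alpha<8/b$. The conditions of [5] admit any fixed $\alpha<\sqrt{2/(\kappa m)}$ once $b$ is large, so they alone do not yield a simulation function.

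### C. The Least Achievable Precision

Call a state with $z=0$ a *matched rest state*. Let $\epsilon^*$ be the supremum of $\|e(t)\|$ over all times and all admissible closed-loop solutions starting at such states. Without impacts, the states reached by these solutions form the smallest invariant relation containing the matched rest states. So $\epsilon^*$ is the least precision that any certificate covering those states could give.

To evaluate it, freeze the shape and define

$$
F(\theta)=\begin{bmatrix}-M^{-1}K&-cM^{-1}J^T\\J&0\end{bmatrix},\quad
B_1(\theta)=\begin{bmatrix}M^{-1}KJ^T\\-I\end{bmatrix},\quad
B_2(\theta)=\begin{bmatrix}M^{-1}K^{1/2}\\0\end{bmatrix}.
$$

Let $\Phi_i(\theta,\sigma)=\begin{bmatrix}0&I\end{bmatrix}\exp(F(\theta)\sigma)B_i(\theta)$, and set

$$
\Gamma(\nu,\delta)=\max_{\theta\in\Theta,\ \|\xi\|=1}\int_0^\infty\Big(\nu\|\Phi_1(\theta,\sigma)^T\xi\|+\delta\|\Phi_2(\theta,\sigma)^T\xi\|\Big)d\sigma .
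$$

**Theorem 2.** *Fix the robot and the gains.*

*(a) Without impacts, there is a constant $L$ such that, for all $\nu,\delta\ge0$,*

$$
|\epsilon^*-\Gamma(\nu,\delta)|\le L(\nu+\delta)^2 .
$$

*(b) Fix $\nu>0$, $\delta\ge0$ and $n_0\ge1$, and admit all impacts satisfying (4) with average rate $\lambda$. As $\lambda\to\infty$, both $\epsilon^*$ and the bound $\epsilon$ in (7) equal*

$$
(1+o(1))\,\frac{m\lambda\nu}{\kappa}.
$$

*Proof.* Below, $L$ denotes constants that depend only on the robot and the gains.

(a) Put $\tilde d=K^{-1/2}d$, so that $\|\tilde d\|\le\delta$. The closed loop is

$$
\dot z=F(\theta)z+B_1(\theta)u+B_2(\theta)\tilde d-\begin{bmatrix}M^{-1}Cv\\0\end{bmatrix}.
$$

The frozen system, with constant $M,J$ and $C=0$, satisfies the energy balance and Lemma 1. The proof of Theorem 1 applies to it and gives $\|\exp(F(\theta)\sigma)\|\le L\exp(-a\sigma/4)$ uniformly in $\theta$. In particular, the maximum defining $\Gamma$ exists.

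From a matched rest state, Theorem 1 gives $\|z\|\le L(\nu+\delta)$ at all times. Fix $t$ and let $\bar\theta=\theta(t)$. The distance from $\theta(t-\sigma)$ to $\bar\theta$ is at most $L(\nu+\delta)\sigma$. The matrices $F,B_1,B_2$ are Lipschitz on $\Theta$, and $Cv$ is quadratic in $v$. Freezing the matrices at $\bar\theta$ and dropping $Cv$ therefore changes $\dot z(t-\sigma)$ by at most $L(\nu+\delta)^2(1+\sigma)$. Variation of constants gives

$$
\Big\|e(t)-\int_0^t\big[\Phi_1(\bar\theta,\sigma)u(t-\sigma)+\Phi_2(\bar\theta,\sigma)\tilde d(t-\sigma)\big]d\sigma\Big\|\le L(\nu+\delta)^2, \tag{15}
$$

with $L$ independent of $t$. This proves the upper bound.

For the lower bound, let $(\bar\theta,\xi)$ attain $\Gamma$, and fix $t$. Choose $u(t-\sigma)$ and $\tilde d(t-\sigma)$ of maximal size, in the directions of $\Phi_1(\bar\theta,\sigma)^T\xi$ and $\Phi_2(\bar\theta,\sigma)^T\xi$.

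We need a solution whose shape at time $t$ is $\bar\theta$. With these inputs and $z(0)=0$, the maps $\theta(0)\mapsto\theta(t')$, for $0\le t'\le t$, form a homotopy from the identity of $\Theta$. Since $\Theta$ is a closed connected oriented manifold, the map at time $t$ has degree one and is onto. So the required initial shape exists.

For that solution, (15) bounds $\xi^Te(t)$ below by the integral defining $\Gamma$, truncated at $t$, minus $L(\nu+\delta)^2$. Letting $t\to\infty$ proves (a).

(b) As $\lambda\to\infty$, we have $a\sim2\kappa/(m\lambda)$, $\mu\to1$ and $\bar{\mathcal V}\sim4\nu^2/a^2$. Hence $\epsilon^*\le\epsilon\sim m\lambda\nu/\kappa$.

For the lower bound, take $d=0$, a constant $u$ of norm $\nu$, and impacts $v^+=0$ at the times $j/\lambda$, $j\ge1$. These impacts are admissible. The energy balance gives

$$
\frac{d}{dt}\tfrac12\|v\|_M^2\le L(\epsilon^*+\nu)\|v\|_M .
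$$

Each period starts at rest, so $\|v\|\le L(\epsilon^*+\nu)/\lambda$. By (8) and (5),

$$
m\|\dot w\|\le H:=c\epsilon^*+k\nu+L(\epsilon^*+\nu)/\lambda .
$$

In one period, $y_1$ thus moves at most $H/(2m\lambda^2)$, while $y_2$ moves $\nu/\lambda$ along a fixed line. Since $e$ stays bounded, $H\ge2m\lambda\nu$. That is,

$$
\epsilon^*\ge\frac{2m\lambda-k-L/\lambda}{2\kappa+L/\lambda}\,\nu ,
$$

which proves (b). ∎

Part (b) is a worst case over the class (4). A particular gait may do better.

### D. Optimization-Based Whole-Body Control

The quadratic program (QP) of [5] accommodates contacts and secondary tasks by applying

$$
u_1=u_{\mathcal V}+N^T\tau_0, \tag{16}
$$

where $\tau_0$ is a decision variable and $N$ is the dynamically consistent null-space projector. By Lemma 1, $N=I-EJ$, so $E^TN^T=0$.

If a bound on $N^T\tau_0$ is known, Theorem 1 applies with this term included in $d$. In general, null-space torques can inject energy [18]. They also change $\omega$, which the damping in (2) feeds back into the net force. We now find their exact effect when no bound on them is known.

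Partition $K$ according to $v=(\dot p,\omega)$:

$$
K=\begin{bmatrix}K_1&K_2\\K_2^T&K_3\end{bmatrix}.
$$

Let $\Theta_0\subseteq\Theta$ be a nonempty connected open set of permitted shapes, for example one given by joint and tilt limits. In this subsection there are no impacts. A solution is *admissible* if it stays in $\Theta_0$ and

$$
\|u\|\le\nu,\qquad\|E^Td\|\le\beta .
$$

Thus only the net disturbance force has a prescribed bound, and $\tau_0$ has none.

We say that the damping is *integrable* if there is a bounded smooth $\psi:\Theta_0\to\mathbb R^3$ with $\frac d{dt}\psi(\theta)=K_2\omega$ along every path in $\Theta_0$. In that case, put $\varphi=K_1r-\psi$. Let $G$ be the symmetric, exponentially decaying solution of

$$
m\ddot G+K_1\dot G+cG=0,\qquad G(0)=0,\quad\dot G(0)=I/m,
$$

and define

$$
\epsilon_N=\max_{\|\xi\|=1}\int_0^\infty\Big\{\sup_{\theta\in\Theta_0}\Big[\xi^T\dot G\varphi(\theta)+\nu\big\|\big(A(\theta)K_2^TG-m\dot G\big)\xi\big\|\Big]+\beta\|G\xi\|\Big\}d\sigma, \tag{17}
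$$

where $G$ and $\dot G$ are evaluated at $\sigma$.

**Theorem 3.** *Consider (1) under (16), without impacts.*

*(a) Suppose the damping is integrable. Then every admissible solution satisfies*

$$
\|e(t)\|\le\epsilon_N+\|e_0(t)\|,
$$

*where $e_0$ is the exponentially decaying solution of $m\ddot e_0+K_1\dot e_0+ce_0=0$ with $e_0(0)=e(0)$ and $\dot e_0(0)=w(0)$. From any fixed initial state with shape in $\Theta_0$, the supremum of $\|e(t)\|$ over admissible solutions tends to $\epsilon_N$ as $t\to\infty$. Hence $\epsilon_N$ is the least precision of a nonempty relation that is invariant along all admissible solutions.*

*(b) If the damping is not integrable, no such relation has finite precision, even when $u=d=0$.*

*(c) For $\Theta_0=\Theta$, the damping is integrable if and only if $K_2=0$.*

*Proof.* Multiply (1) by $E^T$, and use (8) and $\dot p-u=\dot e-A\omega$. The null-space torque drops out, leaving

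$$
m\dot w+K_1\dot e+ce=\dot Y+K_2A^Tu+E^Td,\qquad Y(t)=\int_0^t(K_1A-K_2)\omega\,dt'. \tag{18}
$$

With $P=mw-Y$, this is the linear system

$$
m\dot e=P+(Y-mu),\qquad \dot P=-K_1\dot e-ce+K_2A^Tu+E^Td .
$$

Its solution is

$$
e(t)=e_0(t)+\int_0^t\Big[\dot G(\sigma)\,(Y-mu)(t-\sigma)+G(\sigma)\,(K_2A^Tu+E^Td)(t-\sigma)\Big]d\sigma. \tag{19}
$$

We next observe that every smooth shape path with the given initial values of $\theta$ and $\omega$ can be produced by some $\tau_0$. Given the path and the signals $u,d$, solve (18) for $e$, and set $p=y_2+e-r(\theta)$. Define

$$
\tau_0=M\dot v+Cv+\tau_g-u_{\mathcal V}-d .
$$

By (8) and (18), $E^T\tau_0=0$. Hence $N^T\tau_0=\tau_0$, and the motion solves (1) under (16).

(a) Since $\int_0^\infty\dot G\,d\sigma=0$, adding a constant to $\varphi$ does not change (17). Normalize $\varphi(\theta(0))=0$. Then $Y=\varphi(\theta)$, and the integrand of (17) is nonnegative.

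Take the inner product of the integrand of (19) with a unit vector $\xi$. Its supremum over $\theta\in\Theta_0$, $\|u\|\le\nu$ and $\|E^Td\|\le\beta$ is exactly the integrand of (17). This proves the upper bound.

For the lower bound, fix $t$ and a maximizing $\xi$. The expression being maximized is bounded and continuous in $\sigma$, uniformly in $(\theta,u,E^Td)$. Piecewise constant choices of these three signals therefore approach the integral (17), truncated at $t$, to any accuracy.

Because $\Theta_0$ is open and connected, we can replace the jumps of $\theta$ by smooth transitions in $\Theta_0$, and begin with a transition from the given $(\theta(0),\omega(0))$. The total duration of the transitions can be arbitrarily small. The integrand is bounded, so their effect on the integral is also arbitrarily small. The resulting path is produced by some $\tau_0$, and letting $t\to\infty$ gives the stated limit.

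So no nonempty invariant relation has precision below $\epsilon_N$. The set reachable from the matched rest states attains this precision, because $e_0=0$ for those initial states.

(b) Suppose the integrals of $K_2\omega$ over piecewise smooth paths in $\Theta_0$ starting at $\theta(0)$ were bounded. Every loop would then have zero integral, since a loop can be repeated. These integrals would define a bounded $\psi$, contrary to the hypothesis. As $r$ is bounded, there are thus paths along which the total increment $Y_1$ of $Y$ is arbitrarily large.

Take $u=d=0$, and fix a small $t>0$ for which $G(t)$ is invertible. Bring $\omega$ to zero by a brief excursion that returns to $\theta(0)$. Then traverse such a path and stop. As the duration of this maneuver tends to zero, $Y$ stays bounded and tends pointwise to $Y_1$. By (19), $e(t)$ tends to $e_0(t)+G(t)Y_1$, which can be arbitrarily large.

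(c) Holding $\omega$ equal to a coordinate unit vector for time $2\pi$ traces a loop in $\Theta$. The integral of $K_2\omega$ along this loop is $2\pi$ times the corresponding column of $K_2$. So integrability forces $K_2=0$. For the converse, take $\psi=0$. ∎

The upper bound in (a) applies to every impact-free solution of the QP that meets the stated bounds, whatever its secondary tasks. The lower bounds use fast internal motions, which torque limits or contacts may exclude.

For the damping used in [5], the precision has a closed form.

**Corollary 1.** *Let $K_2=0$ and $K_1=bI$, so that $G=gI$ for a scalar function $g$. Let $D$ be the diameter of $r(\Theta_0)$. Then*

$$
\epsilon_N=\Big(\frac{bD}2+m\nu\Big)\|\dot g\|_{L^1}+\beta\|g\|_{L^1}. \tag{20}
$$

*Moreover, with $\zeta=b/(2\sqrt{mc})$,*

$$
\|\dot g\|_{L^1}=\frac{2\max g}{1-\rho},\qquad\|g\|_{L^1}=\frac{1+\rho}{c(1-\rho)},
$$

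*where $\rho=\exp\big(-\pi\zeta/\sqrt{1-\zeta^2}\big)$ for $\zeta<1$, and $\rho=0$ otherwise.*

*Proof.* Here $\varphi=br$. The positive and negative parts of $\dot g$ each have integral $\|\dot g\|_{L^1}/2$. The first term of (17) therefore integrates to $b\|\dot g\|_{L^1}/2$ times the width of $r(\Theta_0)$ in direction $\xi$. The largest width is $D$, and the other terms do not depend on $\xi$. This gives (20).

For $\zeta<1$, $g$ is a damped sine. Its first lobe has area $(1+\rho)/c$, and each later lobe is $-\rho$ times the previous one. For $\zeta\ge1$, $g$ is nonnegative and unimodal, with integral $1/c$. The two norms follow. ∎

The precision (20) depends on the robot only through $m$ and $D$.

Finally, we return to the template. If $x_2(0)=y_3(0)$ and $u=\dot y_3$, then $y_2=y_3$, so all the upper bounds above apply to any template with speed at most $\nu$. The speed bound can also be replaced by an acceleration bound.

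**Corollary 2.** *In the setting of Corollary 1, drop the bound on $u$. Let $y_3$ be the output of any template, linear or not, such that $\dot y_3$ is Lipschitz with constant $a_3$. If $u=\dot y_3$, $y_1(0)=y_2(0)=y_3(0)$ and $w(0)=\dot y_3(0)$, then*

$$
\|y_1(t)-y_3(t)\|\le\frac{bD}2\|\dot g\|_{L^1}+(ma_3+\beta)\|g\|_{L^1}\qquad\text{for all }t\ge0 .
$$

*Proof.* Integration by parts turns the term of (19) that contains $u$ into

$$
-mg(t)u(0)-m\int_0^tg(\sigma)\ddot y_3(t-\sigma)\,d\sigma .
$$

The first part cancels $e_0(t)=mg(t)w(0)$. The second acts as an additional net force of size at most $ma_3$. Now apply the estimate of Corollary 1 with $\nu=0$. ∎

For the LIP, $a_3$ is the squared natural frequency times the largest horizontal distance between the CoM and the center of pressure. The bound does not otherwise depend on the walking speed.

## IV. Worked Examples

The following values are calculated from the formulas above. We report no simulation experiments.

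Take the gains of [5], $\kappa=5000$ and $K=1000I$, and a nominal mass of $130$ kg. Then $\zeta\approx0.439$, $\rho\approx0.216$ and $\max g\approx5.09\times10^{-4}$. In SI units, (20) reads

$$
\epsilon_N\approx0.649\,D+0.169\,\nu+1.55\times10^{-4}\,\beta .
$$

Suppose the offset between the CoM and the base origin ranges over a set of diameter $0.1$ m, with $\nu=0.3$ m/s and $\beta=0$. Then $\epsilon_N\approx0.115$ m. The estimate of about $0.2$ m in [5] concerned a standing task and was computed from executed trajectories. Formula (20) needs no such data.

Next take $\delta=\lambda=n_0=0$ in Theorem 1. Since $k/\kappa\le2/(3a)$, the bound (7) gives

$$
\epsilon\le2.6\,\nu\max\Big\{4T,\ \frac{3k}{2\kappa}\Big\}.
$$

Two examples with $K=bI$ show that both terms are needed, up to constant factors.

- For one rigid body with its origin at the CoM and $M\preceq mI$, we can take $T=m/b$. The response of $e$ to $u$ at frequency $\sqrt{c/m}$ has modulus $m/b$, so $\Gamma(1,0)\ge T$.
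- For any robot, a constant $u$ gives the frozen steady-state error $(b/c)\big(I-(JJ^T)^{-1}\big)u$. If $\max_\theta\|J\|^2=2$, we can take $k=2b$, and then $\Gamma(1,0)\ge k/(8\kappa)$.

By Theorem 2(a), these are lower bounds on the limit of $\epsilon^*/\nu$ as $\nu\to0$.

## V. Conclusion

For floating-base robots with revolute joints, the interface of [5] gives global exponential SIIOS of the velocity and CoM error for all positive gains, including under inelastic impacts at any finite average rate. This answers the question left open there. We also determined the least precision to first order for small inputs without impacts, asymptotically for frequent impacts, and exactly for impact-free motion under arbitrary null-space torques.

All of these results assume that the requested force is delivered. It remains open which template motions keep the whole-body QP feasible, and how much torque and contact limits reduce the worst-case error.

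## References

[1] S. Kajita, F. Kanehiro, K. Kaneko, K. Yokoi, and H. Hirukawa, "The 3D linear inverted pendulum mode: A simple modeling for a biped walking pattern generation," *IROS*, 2001.

[2] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, 2009.

[3] V. Kurtz, R. R. da Silva, P. M. Wensing, and H. Lin, "Formal connections between template and anchor models via approximate simulation," arXiv:1909.09693, 2019.

[4] V. Kurtz, P. M. Wensing, and H. Lin, "Robust approximate simulation for hierarchical control of linear systems under disturbances," arXiv:2003.04136, 2020.

[5] V. Kurtz, P. M. Wensing, and H. Lin, "Approximate simulation for template-based whole-body control," *IEEE Robot. Autom. Lett.*, 2021; arXiv:2006.09921.

[6] M. H. Cohen et al., "Safety-critical controller synthesis with reduced-order models," arXiv:2411.16479, 2024.

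[7] Z. Niu, A. Girard, and G. Scarciotti, "Approximate simulation-based hierarchical control of nonlinear systems," arXiv:2604.20509, 2026.

[8] S. A. Esteban, M. H. Cohen, A. B. Ghansah, and A. D. Ames, "A layered control perspective on legged locomotion: Embedding reduced order models via hybrid zero dynamics," arXiv:2509.00294, 2025.

[9] S.-H. Hyon, J. G. Hale, and G. Cheng, "Full-body compliant human–humanoid interaction: Balancing in the presence of unknown external forces," *IEEE Trans. Robot.*, 2007.

[10] G. Garofalo, B. Henze, J. Englsberger, and C. Ott, "On the inertially decoupled structure of the floating base robot dynamics," *IFAC-PapersOnLine*, 2015.

[11] J. T. Wen and D. S. Bayard, "New class of control laws for robotic manipulators, Part 1: Non-adaptive case," *Int. J. Control*, 1988.

[12] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, 1987.

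[13] B. Brogliato, *Nonsmooth Mechanics*, 3rd ed., Springer, 2016.

[14] J. P. Hespanha, D. Liberzon, and A. R. Teel, "Lyapunov conditions for input-to-state stability of impulsive systems," *Automatica*, 2008.

[15] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[16] M. A. Dahleh and I. J. Diaz-Bobillo, *Control of Uncertain Systems: A Linear Programming Approach*, Prentice Hall, 1995.

[17] E. D. Sontag and Y. Wang, "Lyapunov characterizations of input to output stability," *SIAM J. Control Optim.*, 2000.

[18] A. Dietrich, C. Ott, and S. Stramigioli, "Passivation of projection-based null space compliance control via energy tanks," *IEEE Robot. Autom. Lett.*, 2016.
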